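# Why Copying Wins in a Large-Population Social Learning Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We study steady-state equilibria of the Cultaptation social learning game, allowing all history-dependent strategies. In our main model there are infinitely many agents and moves, and agents maximize expected lifetime utility. We prove that in every equilibrium, observed values dominate innovated values in likelihood-ratio order. If observation is accurate, then nobody ever innovates and agents earn strictly more than a lone learner. The only exception is a trivial equilibrium, which exists only if a lone learner has no use for a second move.

For exponentially distributed values, accurate observation, and small rates of change and death, the equilibrium is unique and has a closed form. It earns order $1/\kappa$ per round, where $\kappa$ is roughly the sum of the two rates, while a lone learner earns $O(\log(1/\kappa))$.

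With two possible values, the no-innovation theorem also holds for the tournament's per-round objective. In a simplified $N$-agent game with two values and slow change, innovations make up an $O(1/\log N)$ fraction of actions in every symmetric equilibrium.

**Keywords**: Social Learning, Cultaptation, Rogers' Paradox, Restless Bandits, Equilibrium

## Introduction

An individual can acquire a behavior by copying someone else or by experimenting. A well-known argument says that in a changing environment the two methods must coexist. As copying spreads, copied information goes stale, until copying is no better than experimenting. The population then does no better than individuals learning alone. This is *Rogers' paradox* (Rogers 1988).

The Social Learning Strategies Tournament tested this picture in the Cultaptation game, and its winner learned almost entirely by copying (Rendell et al. 2010). The organizers' explanation was that agents perform the best behaviors they know, and so filter information for anyone watching.

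Carr et al. (2009) formalized the game and computed near-optimal responses to a *given* distribution of observed values. They asked when innovating is better than observing. The answer depends on that distribution, which is produced by the players themselves. Nor is it clear that optimal players filter well: Carr et al. exhibit an agent that deliberately exploits the worse of its two known moves.

This paper answers the question for steady states of an infinite population that has an unlimited supply of moves and maximizes lifetime utility. There are four contributions.

First, we prove that optimal players always filter, in the strong sense of the likelihood-ratio order (Theorem 1).

Second, we deduce that with accurate observation, innovation occurs in some equilibrium *if and only if* a lone learner can do no better than keep its first move forever. Otherwise every equilibrium consists of pure copiers, and Rogers' paradox fails (Theorem 2). For two-valued payoffs, the same dichotomy between trivial and pure-copying equilibria holds under the per-round objective of Carr et al. (Theorem 3).

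Third, we bound equilibrium utility in terms of the shape of the upper tail of the value distribution, regardless of how little mass the tail has (Theorem 4). Under an explicit dispersion condition, this shows that every equilibrium is a threshold rule that never innovates, even if observation is unreliable. With accurate observation, finding all equilibria then reduces to one scalar equation (Theorem 5).

Fourth, in a simplified finite game where some innovation is indispensable, we show that its rate is $O(1/\log N)$ when change is slow (Theorem 6).

## Definitions

We follow the rules described in (Carr et al. 2009), with constant and known parameters. Each *move* has a value drawn from a distribution $\pi$. In every round, each value is independently redrawn from $\pi$ with probability $c\in(0,1)$. Each agent dies with probability $d\in(0,1)$ at the end of each round, and is replaced by an agent that knows no moves.

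An agent takes one action per round.

- $Inv$ (innovate) reveals a new move and its value.
- $Obs$ (observe) reveals the move and payoff of a randomly chosen exploiting agent.
- $X[i]$ (exploit) pays, and reveals, the current value of a known move $i$.

The two learning actions pay nothing.

We assume that $\pi$ is a distribution on $[0,\infty)$ with finite mean $\mu$, and is not a point mass. If its support $\mathcal V$ is bounded, we require $\max\mathcal V$ to be an atom. Thus $\pi([v,\infty))>0$ for every $v\in\mathcal V$.

Our main model departs from the tournament in two ways. The population and the supply of moves are infinite, so a newly learned move is never one the agent already knows, and is independent of those it knows. Also, agents maximize expected total utility, which is the relevant fitness if reproduction is proportional to current payoff. Theorems 3 and 6 return to the tournament's objective.

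A parameter $\phi\in(0,1]$ gives the *fidelity* of observation. With probability $\phi$ the reported value is the acquired move's current value. Otherwise that move's value is an independent draw from $\pi$. The case $\phi=1$ is the timing used in the transition probabilities of Carr et al. The case $\phi=1-c$ describes reports that are one round old, and smaller values also cover copying the wrong move.

**Example 1.** *The strategy I1 innovates once and exploits that move for life. It earns $\mu$ in expectation in every round but the first. In a population of I1 agents, observed values have distribution $\pi$, so copying offers no advantage.*

## Formal Model

Figure 1 lists our notation.

| Symbol | Meaning |
|---|---|
| $\beta=1-d$ | Probability that an agent survives a round. |
| $\rho=1-c$ | Probability that a value is not redrawn in a round. |
| $\lambda=\beta\rho$ | Probability of both. |
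| $\kappa=(1-\lambda)/\lambda$ | About $c+d$ when both are small. Always $\kappa>c/\rho$. |
| $f$, $m$ | Distribution of observed values, and its mean. |
| $y$ | Equilibrium utility per round. |
| $y_0$ | Optimal utility per round of a *lone* agent, who cannot observe. |

Figure 1: Notation.

**States.** At the start of a round, an agent's state $s$ is a finite list of pairs $(v_i,q_i)$, one per known move. With probability $q_i$, the action $X[i]$ is a *repeat* and pays $v_i$. Otherwise it is *fresh* and pays an independent draw from $\pi$. If it pays $u$, the pair becomes $(u,\rho)$.

The action $Inv$ appends $(v,\rho)$ with $v\sim\pi$, and $Obs$ appends $(v,\phi\rho)$ with $v\sim f$. In each round, every other $q_j$ is multiplied by $\rho$.

An agent is not told whether an exploit was fresh. Since the state is determined by what it does see, being told would not increase its optimal utility.

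**Strategies and Utility.** A strategy $S$ maps histories to distributions over actions. A population containing several strategies is equivalent to one using a single randomized strategy. Let $e_r$ be the expected payoff at age $r$, given survival. The utility of $S$ is $\sum_{r\ge1}\beta^{r-1}e_r$.

Let $J(s)$ be the optimal utility from state $s$. When $f$ has finite mean, expected payoffs grow at most linearly with age, so $J$ is finite and satisfies the Bellman equation. An optimal strategy chooses maximizing actions almost surely. After changing it on a null set of histories, we may and do assume that it is optimal after *every* history.

**Steady States.** In a steady state, a fraction $d\beta^{r-1}$ of the agents have age $r$. Define
$$M(dv)=E\sum_{r\ge1}\beta^{r-1}\,\mathbf 1\{\text{the agent exploits at age } r\text{, with payoff in } dv\},\qquad x=M(\mathcal V).$$
The payoff of a randomly chosen exploiter has distribution $M/x$.

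**Problem Specification.** An *equilibrium* is a pair $(S,f)$ such that $f$ is a distribution on $\mathcal V$ with finite mean, $S$ is optimal against $f$, and $M=xf$. We want to describe all equilibria.

The first action is always a learning action, so $x\le\beta/d$. Hence
$$y=dJ(\emptyset)=d\,x\,m\le\beta m. \tag{1}$$
Also $y\ge y_0\ge\beta\mu>0$, because I1 is available.

**Proposition 1.** *If $\mathcal V$ is finite, an equilibrium exists.*

*Proof.* There are countably many histories, so the mixed strategies form a compact convex set. Both utility and $M$ are linear in the mixed strategy and jointly continuous in the strategy and $f$. The optimal strategies against $f$ therefore form a nonempty compact convex set, with closed graph in $f$. They have positive utility, so $x>0$. The map $M\mapsto M/x$ is continuous there and takes segments to segments. Kakutani's fixed-point theorem applies to the correspondence $f\mapsto\{M/x: S\text{ optimal against }f\}$. □

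## Analysis of Observed Values

We have no formula for the optimal response to an arbitrary $f$. We avoid needing one by following each value from the moment it is seen.

Suppose that an agent has just seen value $v$ on move $i$, by any action. The *run* of this sighting consists of the later exploits of $i$ that precede the next fresh one. Every exploit in the run pays $v$.

Fix the earlier history and the action, and let $v$ vary. Write $s_v$ for the resulting state, and put $G(v)=\beta J(s_v)$. Let $n(v)$ be the expected size of the run under an optimal strategy $S$, where an exploit made $j$ rounds after the sighting counts $\beta^j$.

**Lemma 1.** *For all $v,v'\in\mathcal V$,*
$$G(v')\ge G(v)+(v'-v)\,n(v). \tag{2}$$
*In particular, $G$ and $n$ are nondecreasing.*

*Proof.* Put an agent in state $s_{v'}$ and tell it which exploits are fresh. Let it follow $S$ as though the sighting had shown $v$, replacing each payoff in the run by $v$ in the history that it gives to $S$.

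The simulated history has the same law as real play from $s_v$. The real payoff exceeds the simulated one by $v'-v$ at each exploit in the run, and equals it otherwise. The agent therefore earns the right side of (2), and it cannot earn more than $G(v')$.

Since $n\ge0$, $G$ is nondecreasing. Adding (2) to the same inequality with $v$ and $v'$ exchanged gives $(v'-v)(n(v')-n(v))\ge0$. □

**Theorem 1.** *For every $\phi\in(0,1]$ and every equilibrium, $f$ has a positive, nondecreasing density with respect to $\pi$.*

*Proof.* Every repeat belongs to the run of exactly one innovation, observation, or fresh exploit. Given the past and the action, innovations and fresh exploits show values with distribution $\pi$, and observations show values with distribution $f$.

Let $n_r(v)$ be the function of Lemma 1 for the history and action at age $r$. Counting exploits by their origin gives
$$M(dv)=A(v)\,\pi(dv)+B(v)\,f(dv),$$
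where
$$A(v)=E\sum_r\beta^{r-1}\Big[\mathbf 1\{Inv\}\,n_r(v)+\sum_i\mathbf 1\{X[i]\}(1-q_i)\big(1+n_r(v)\big)\Big],$$
$$B(v)=E\sum_r\beta^{r-1}\,\mathbf 1\{Obs\}\,n_r(v).$$
Both functions are bounded, and both are nondecreasing by Lemma 1. Since $1-q_i\ge c$, we have $A\ge cx>0$. The equilibrium condition $M=xf$ becomes
$$\big(x-B(v)\big)\,f(dv)=A(v)\,\pi(dv). \tag{3}$$

Suppose that $B(v_0)\ge x$ for some $v_0\in\mathcal V$. Integrating (3) over $[v_0,\infty)$ gives a nonpositive left side and a positive right side, which is impossible. Hence $B<x$ on $\mathcal V$. The density of $f$ is $A/(x-B)$, which is positive and nondecreasing. □

The term $B$ accounts for copies of copies. It increases with $v$, so repeated copying strengthens the filter. Meanwhile $A$ stays positive without any innovation, because exploiters discover new values whenever their moves change.

## When to Innovate

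In this section $\phi=1$. The two learning actions then lead to the same states $s_v$. Innovating is worth $E_\pi G$ and observing is worth $E_fG$, for the same function $G$.

### Lifetime Utility

**Lemma 2.** *Suppose that $f$ is absolutely continuous with respect to $\pi$. After any history at which a learning action is optimal, $G$ is not $\pi$-almost everywhere constant.*

*Proof.* Let $s$ be the state. Suppose that $G=g$ almost everywhere, so that $J(s)=g$. Choose $v<v'$ with $G(v)=G(v')=g$. By (2), $n(v)=0$.

The first exploit of the new move would be a repeat with positive probability. So the optimal continuation from $s_v$ almost surely never uses that move. It follows that $J(s)\le\beta J(s^\circ)$, where $s^\circ$ is the state that an idle round would produce from $s$.

If $s$ is empty, this contradicts $J(\emptyset)>0$. Otherwise the agent can exploit any known move, disregard the result, and continue as from $s^\circ$. This earns at least $c\mu+\beta J(s^\circ)$, again a contradiction. □

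**Theorem 2.** *Let $\phi=1$. Every equilibrium is of exactly one of the following types.*

(a) *$f=\pi$, every agent learns once and then exploits for life, and $y=y_0=\beta\mu$.*

(b) *Almost surely no agent ever innovates, and $y>y_0$.*

*An equilibrium in which innovation occurs exists if and only if I1 is optimal for a lone agent.*

*Proof.* Suppose that $f=\pi$. Then (1) and $y\ge y_0\ge\beta\mu$ force $x=\beta/d$ and $y=y_0=\beta\mu$. This is type (a), and I1 is optimal for a lone agent.

Suppose that $f\ne\pi$. Its density $L$ is nondecreasing by Theorem 1, and is not almost everywhere constant. Wherever learning is optimal, Lemmas 1 and 2 say the same of $G$. For independent $V,V'\sim\pi$,
$$E_fG-E_\pi G=\tfrac12E\big[(L(V)-L(V'))(G(V)-G(V'))\big]>0.$$
The integrand is nonnegative, and it is positive when $V$ and $V'$ lie in suitable lower and upper tails of positive probability. So innovation is never optimal. At birth we get $y/d=E_fG>E_\pi G\ge y_0/d$. This is type (b).

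Finally, suppose that I1 is optimal for a lone agent. Against $f=\pi$, observing is the same as innovating, so $(\text{I1},\pi)$ is an equilibrium by Example 1. □

**Corollary 1.** *Let $\phi=1$ and $v_{min}=\min\mathcal V$. If $\rho(\mu-v_{min})>(1-\lambda)\mu$, every equilibrium is of type (b).*

*Proof.* After innovating a value $v$, keeping the move forever is worth $\mu/d+\rho(v-\mu)/(1-\lambda)$. Innovating again and keeping the new move is worth $\mu/d-\mu$. The second is larger for $v$ near $v_{min}$, so I1 is not optimal. □

For instance, let $d=0.02$, as in the tournament, and suppose that some moves are worthless. Then the corollary applies for every $c\le0.49$, whatever the rest of $\pi$ may be.

### Per-Round Utility

In the tournament, reproduction is proportional to average payoff so far. Carr et al. (2009, Proposition 1) show that expected per-round utility can be written as
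$$EPU=\sum_{r\ge1}w_re_r,\qquad w_r=\sum_{k\ge r}\frac{\beta^{k-1}}{k}.$$
These weights satisfy $\beta^{r-1}/r\le w_r$ and $w_{r+1}<\beta w_r$.

We define equilibrium as before, except that $S$ maximizes $EPU$. Proposition 1 holds with the same proof. The proof of Theorem 1 does not carry over, because agents now weight their ages differently from the way observers sample them. With two values, a different argument is available.

**Theorem 3.** *Let $\phi=1$ and $|\mathcal V|=2$, and let agents maximize $EPU$. In every equilibrium, either $f=\pi$ and every agent learns exactly once, or nobody innovates and $EPU$ strictly exceeds the lone agent's optimum.*

*Proof.* Lemmas 1 and 2 hold with age-dependent value functions and weights $w_r$. Only the empty state in Lemma 2 needs a new argument. It occurs only at birth, and a strategy that wastes its first round is improved by starting it one round earlier, since $w_r>w_{r+1}$.

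Thus $G$ is strictly increasing on the two values wherever learning is optimal. If $m>\mu$, then $E_fG>E_\pi G$ at all such histories, and we conclude as in Theorem 2.

Suppose that $m\le\mu$. Then either $f=\pi$, or $E_fG<E_\pi G$ at all such histories and nobody observes. In both cases the agent's first move has a value drawn from $\pi$, so its unconditional mean is $\mu$ at every age.

For $k\ge2$, the agent could follow $S$ before age $k$ and exploit its first move from then on. Optimality gives
$$T_k:=\sum_{r\ge k}w_r(e_r-\mu)\ge0.$$
The ratios $b_r=\beta^{r-1}/w_r$ are positive, increasing, and at most $r$. Summation by parts therefore yields
$$\sum_{r\ge2}\beta^{r-1}(e_r-\mu)=b_2T_2+\sum_{k\ge3}(b_k-b_{k-1})T_k\ge0.$$
This says that $xm\ge\mu\beta/d$. Since $m\le\mu$ and $x\le\beta/d$, both are equalities. So $f=\pi$, and the agent exploits at every age after the first. □

## Bounding Equilibrium Utility

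We return to lifetime utility and allow any fidelity $\phi$. Two constraints act on $f$. If it were widely spread, an agent could beat the population average by observing repeatedly and keeping a good result. But by Theorem 1, $f$ is a mixture of upper tails of $\pi$, and so cannot be more concentrated than all of them.

Call $U$ an *upper tail* if it has the form $[t,\infty)$ or $(t,\infty)$ and $\pi(U)>0$. Define
$$D(u)=\inf_U E_\pi\big[\,|V-u|\;\big|\;V\in U\big].$$

**Theorem 4.** *Every equilibrium satisfies $D(y)\le4\kappa y/\phi$.*

*Proof.* Let $g(v,q)$ be the value of the one-move state $(v,q)$, minus $J(\emptyset)$. Moves can be ignored, so $g\ge0$. Exploiting the move shows that
$$g(v,q)\ge q\big(v+\beta g(v,\rho)\big)+(1-q)\mu-y.$$
Taking $q=\rho$ gives
$$g(v,\rho)\ge\ell(v):=\frac{\rho v+c\mu-y}{1-\lambda}.$$
Taking $q=\phi\rho$ then gives
$$g(v,\phi\rho)\ge\phi\,\ell(v)-(1-\phi)(y-\mu).$$
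Since $1/\rho\le1+\kappa$, we have $\beta\ell(v)\ge(v-y/\rho)/\kappa\ge(v-y)/\kappa-y$. Combining these inequalities with $g\ge0$,
$$\beta g(v,\phi\rho)\ge\phi(v-y)^+/\kappa-y.$$

A newborn may observe, so $y\ge\beta E_f\,g(V,\phi\rho)$. Hence $E_f(V-y)^+\le2\kappa y/\phi$. Because $m\ge y$,
$$E_f|V-y|=2E_f(V-y)^+-(m-y)\le4\kappa y/\phi.$$

The density of $f$ can be written as $L=\int_0^\infty\mathbf 1\{L>t\}\,dt$, and it is nondecreasing. So $f$ is a mixture of the conditional distributions $\pi(\cdot\mid U)$ over upper tails $U$. Therefore $E_f|V-y|\ge D(y)$. □

**Corollary 2.** *Let $8\kappa/\phi<\delta\le1$. Suppose that $\pi(V\ge3t)\ge\delta\,\pi(V>t)$ for all $0<t\le T$. Then every equilibrium has $y>2T$.*

*Proof.* Suppose that $t=y/2\le T$. Every upper tail either is contained in $[3t,\infty)$ or contains it. In both cases, the conditional probability that $V\notin(t,3t)$ is at least $\delta$. Hence $D(y)\ge\delta y/2>4\kappa y/\phi$, contradicting Theorem 4. □

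No lower bound on $\pi(V>T)$ is needed, beyond what the ratio condition implies.

## Finding the Equilibria

Once equilibrium utility passes an explicit level, the agent's problem can be solved exactly. Put
$$Q(z)=\mu+\frac{E_\pi(V-z)^+}{\kappa},\qquad Y(z)=\rho z+c\,Q(z).$$
The function $Q$ is continuous and nonincreasing. It has a unique fixed point $y_1$, and $\mu\le y_1\le\mu(1+1/\kappa)$. The function $Y$ is continuous, has slope at least $\rho-c/\kappa>0$, and satisfies $Y(y_1)=y_1$. So each $y>y_1$ equals $Y(z)$ for a unique $z>y_1$.

### Threshold Strategies

For $z>y_1$, define
$$z'=z+\frac{(1-\lambda)(1-\phi)\,(z-Q(z))}{\phi}.$$
A *$z$-threshold strategy* observes at birth and never innovates. After an exploit, it exploits the same move again if the payoff exceeded $z$. After an observation, it exploits the new move if the reported value exceeded $z'$. Below these thresholds it observes, and at equality it may do either. It never returns to an earlier move.

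**Lemma 3.** *We have $y_0<y_1$. If the optimal utility per round against $f$ is $Y(z)$ with $z>y_1$, then the optimal strategies are exactly the $z$-threshold strategies, up to null sets. When $\phi=1$ and $z>y_1$, the optimal utility per round is $Y(z)$ if and only if*
$$E_f(V-z)^+=\kappa Y(z). \tag{4}$$

*Proof.* Fix $z\ge y_1$, and write $Q=Q(z)$ and $Y=Y(z)$. Then $Q\le Y$, strictly if $z>y_1$. Define
$$F(v)=v+(v-z)^+/\kappa,\qquad \sigma(v,q)=qF(v)+(1-q)Q-Y.$$
Direct calculation gives $E_\pi F=Q$ and
$$\beta\,\sigma(v,\rho)^+=(v-z)^+/\kappa,\qquad \sigma(v,\rho q)=\rho\,\sigma(v,q)-c(Y-Q). \tag{5}$$
For $z>y_1$, $\sigma(v,\rho)$ has the sign of $v-z$, and $\sigma(v,\phi\rho)$ has the sign of $v-z'$.

Write $\sigma_i=\sigma(v_i,q_i)$ and $\Psi(s)=\sum_i\sigma_i^+$. For an action taken in state $s$, with next state $s'$, put
$$\Delta=E[\text{payoff}+\beta\Psi(s')]-\Psi(s)-Y.$$
The expectation of $\Psi$ grows at most polynomially with age. So the sum telescopes, and every strategy has utility
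$$Y/d+E\sum_{r\ge1}\beta^{r-1}\Delta_r. \tag{6}$$

By (5), each known move $j$ that is not exploited contributes $0$ to $\Delta$ if $\sigma_j\le0$, and a negative amount otherwise. The rest of $\Delta$ depends on the action:

| Action | Remaining contribution |
|---|---|
| $X[i]$ | $\min(\sigma_i,0)$ |
| $Inv$ | $Q-\mu-Y<0$ |
| $Obs$ | $O-Y$, where $O=\beta E_f\,\sigma(V,\phi\rho)^+$ |

Take $z=y_1$. A lone agent has $\Delta_r\le0$ throughout, and $\Delta_1\le-\mu$. This proves $y_0<y_1$.

Now take $z>y_1$. By (5), a move that is passed over while $\sigma_j\le0$ has $\sigma_j<0$ for as long as it remains unused. A $z$-threshold strategy therefore has $\Delta=0$ when it exploits and $\Delta=O-Y$ when it observes.

If $O>Y$, such a strategy earns more than $Y/d$. If $O<Y$, every strategy has $\Delta_r\le0$ and $\Delta_1<0$, so the optimum is below $Y/d$. If $O=Y$, the optimum is $Y/d$, and it is attained exactly when every $\Delta_r$ vanishes almost surely.

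That last condition says that the agent never innovates, passes over only moves with $\sigma_j\le0$, and exploits only moves with $\sigma_i\ge0$. These are the $z$-threshold strategies. Finally, when $\phi=1$, (5) shows that $O=Y$ is the same as (4). □

### The Equilibrium Equation

A *truncation of $\pi$ at $z$* is obtained by keeping all the mass above $z$, which must be positive, together with any fraction of an atom at $z$, and normalizing.

**Theorem 5.**

(i) *Every equilibrium with $y>y_1$ uses a $z$-threshold strategy, where $Y(z)=y$. In particular, nobody innovates.*

(ii) *If $D(u)>4\kappa u/\phi$ for all $0<u\le y_1$, then every equilibrium has $y>y_1$.*

(iii) *Let $\phi=1$. The equilibria with $y>y_1$ have exactly the distributions $f=c\pi+\rho\nu$ and utilities $y=Y(z)$, where $z>y_1$ and $\nu$ is a truncation of $\pi$ at $z$ satisfying*
$$E_\nu[V]-z=\kappa\,(z+c\mu/\rho). \tag{7}$$

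*Proof.* Part (i) follows from Lemma 3, and part (ii) from Theorem 4.

For (iii), take an equilibrium with $y=Y(z)>y_1$. By (4) and Theorem 1, $\pi(V>z)>0$. In every round the agent either exploits or observes. The discounted measure of all values it sees is therefore $M+(1/d-x)f=f/d$.

Let $k(v)$ be the fraction of sightings of $v$, in this measure, after which a surviving agent exploits the move. It is $0$ below $z$ and $1$ above $z$. Every exploit is fresh with probability $c$, so
$$xf=cx\,\pi+(\lambda/d)\,kf.$$
With $\eta=\lambda/(dx)$, this reads $(1-\eta k)f=c\pi$. There is mass above $z$, so $\eta<1$, and
$$f-c\pi=\frac{c\,\eta k}{1-\eta k}\,\pi.$$
The coefficient is zero below $z$, constant above $z$, and no larger than that constant at $z$. Thus $f=c\pi+\rho\nu$ for a truncation $\nu$. Substituting this into (4) and cancelling $cE_\pi(V-z)^+$ gives (7).

Conversely, take $z$ and $\nu$ as in the statement, and put $f=c\pi+\rho\nu$. Then (4) holds, so every $z$-threshold strategy is optimal against $f$, with utility $Y(z)$ per round.

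The density $d\nu/df$ is zero below $z$, constant above $z$, and no larger at $z$. We can therefore choose a tie-breaking probability for which $kf$ is proportional to $\nu$. If the value seen at some age has distribution $f$, an accepted value has distribution $\nu$. The next exploit then has payoff distribution $\rho\nu+c\pi=f$, and an observation also has distribution $f$. By induction on age, $M=xf$. □

## Example Computation

**Example 2 (exponential values).** Let $\pi$ be exponential with mean $\mu$, and let $\phi=1$ and $\kappa\le1/16$.

Every upper tail is a shifted copy of $\pi$, whose mean distance from any point is at least $\mu\ln2$. So $D\ge\mu\ln2$.

We have $y_1=\mu\tau$, where $(\tau-1)e^\tau=1/\kappa$. Since $1.4\,e^{2.4}<16$, it follows that $2.4<\tau<\ln(1/\kappa)$. The quantity $4\kappa\tau=4\tau e^{-\tau}/(\tau-1)$ decreases in $\tau$, so it is below $0.63<\ln2$. Hence Theorem 5(ii) applies.

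The left side of (7) is $\mu$ for every $z>0$. Its only solution exceeds $y_1$, so the equilibrium is unique up to null sets:
$$z=\mu\Big(\frac1\kappa-\frac c\rho\Big),\qquad y=\frac\mu\kappa\big(\rho+c\,e^{-z/\mu}\big),\qquad\text{while}\quad y_0<\mu\ln\frac1\kappa.$$
With $d=0.02$ and $c=0.01$, the population earns about $32\mu$ per round. A lone agent earns less than $3.5\mu$.

**Example 3 (heavy tails and unreliable observation).** Fix $\alpha>1$, and let $\pi(V\ge j)=j^{-\alpha}$ on $\mathcal V=\{1,\dots,K\}$. Suppose that $\phi>8\cdot3^\alpha\kappa$.

Equilibria exist by Proposition 1. Corollary 2 applies with $\delta=3^{-\alpha}$ and $T=K/3$, so every equilibrium earns more than $2K/3$ per round. Meanwhile $y_0<y_1\le\mu(1+1/\kappa)$ stays bounded as $K$ grows.

The gain from copying is therefore unbounded at fixed $c$, $d$ and $\phi$. For large $K$, Theorem 5(i) shows that nobody innovates. When $\kappa$ is small, this holds even if most observations are wrong.

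## Finite Populations

A finite population can lose all of its good moves, and then someone must innovate. We bound how much innovation this causes in a simplified game with $N$ agents and an unlimited supply of moves.

A new move has value $1$ with probability $p\in(0,1)$, and value $0$ otherwise. At the start of each round, each move of value $1$ fails with probability $\epsilon=c(1-p)$. We simplify the rules by assuming that moves of value $0$ never recover, and that an agent may not exploit a move it last saw at $0$.

An observer sees the move and payoff of a uniformly chosen agent who exploits in the same round. If there is no such agent, the round is *empty* and the observer sees nothing. Agents know their own histories, but not the calendar time. They maximize $\sum_r w_re_r$, with either the $EPU$ weights or $w_r=\beta^{r-1}$.

When everybody uses $S$, the population starts afresh whenever all $N$ agents die in the same round. It therefore has a unique stationary law. We call $S$ a *symmetric equilibrium* if an agent born into this stationary population cannot gain by deviating. Utility is jointly continuous in the mixed strategies and linear in the deviator's, so such equilibria exist by the fixed-point theorem of Glicksberg (1952).

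**Theorem 6.** *In this game, suppose that $c\le d^2/4$. There is a constant $C=C(p,c,d)$ such that, for all $N\ge2$ and every symmetric equilibrium, the long-run fraction of actions that are innovations is at most $C/\ln N$.*

*Proof.* Define an agent's loss from age $r$ as the expectation of $\sum_{j\ge r}w_j(1-\text{payoff}_j)$. Since $w_{j+1}\le\beta w_j$, this is at most $w_r/d$.

Call an agent *equipped* if it saw a move at value $1$ in the previous round. By exploiting that move until it fails, it can hold its loss to
$$\sum_{j\ge0}w_{r+j}(j+1)\epsilon\le\epsilon w_r/d^2<w_r.$$
Learning loses at least $w_r$. By induction on age, in equilibrium an equipped agent has exactly one usable move and exploits it, and any other agent has none.

Consider an unequipped agent of age $r$. Let $\theta$ be the probability, given its history, that the current round is empty. Innovating loses at least $w_r+(1-p)w_{r+1}$. Observing reveals a working move except with probability at most $\theta+\epsilon$, and so allows a loss of at most
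$$w_r+w_{r+1}\Big(\frac{\theta+\epsilon}{d}+\frac\epsilon{d^2}\Big).$$
Innovation therefore requires
$$\theta\ge(1-p)(d-2c/d)\ge\theta_0:=(1-p)d/2.$$
Let $I$ be the number of innovators in a stationary round, and let $Z$ indicate that the round is empty. Summing over agents and histories gives
$$\theta_0E[I]\le E[IZ]. \tag{8}$$

Let $R$ be the number of consecutive nonempty rounds that follow this round. Each nonempty round has only one most recent empty predecessor, so stationarity gives $E[ZR]\le1$.

Put $\gamma=\beta(1-\epsilon)$ and $k=\lfloor\ln(p\sqrt N)/\ln(1/\gamma)\rfloor$, and take $N$ large enough that $k\ge1$. Independently for each innovator, with probability at least $p\gamma^k\ge N^{-1/2}$, the new move works and both the agent and the move last $k$ more rounds. In that event $R\ge k$.

Given $Z=1$ and $I\ge\sqrt N$, we thus have $R\ge k$ with probability at least $1-1/e>1/2$. Hence $\Pr(Z=1,\,I\ge\sqrt N)\le2/k$. By (8),
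$$\frac{E[I]}N\le\frac1{\theta_0}\Big(\frac1{\sqrt N}+\frac2k\Big)=O(1/\ln N).$$
Enlarging $C$ covers the remaining values of $N$. □

## Related Work

Carr et al. (2012) and Carr (2013) extend the algorithm of (Carr et al. 2009) to compute approximate equilibria, and study them experimentally. The idea that demonstrators filter information is due to Rendell et al. (2010), who support it by simulation. We know of no earlier proof that filtering holds in every equilibrium over unrestricted strategies, or that it eliminates innovation.

Yoshida, Hisakado, and Mori (2015) compare the two kinds of learning against a fixed population of threshold agents. They ask what happens when all agents optimize, and whether the population then beats a lone learner whenever learning is useful. They anticipate a mixture of innovating and observing. Theorem 2 answers this question in our infinite model with accurate observation.

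Nakayama, Hisakado, and Mori (2017) find a mixed equilibrium in a game with one good arm, where a strategy is a single copying probability. Mori, Nakayama, and Hisakado (2016) study the loss of diversity under fixed copying probabilities, in a model close to that of Theorem 6.

Earlier resolutions of Rogers' paradox use particular conditional rules that retain individual learning (Boyd and Richerson 1995; Enquist, Eriksson, and Ghirlanda 2007). Lévy, Pęski, and Vieille (2022) show that with two actions and a common changing state, some agents must acquire information in every steady state. Our model differs in having many independently changing moves, whose values are revealed by use.

Perla and Tonetti (2014) study firms that imitate randomly chosen producers. There too the imitated distribution is a truncation, and the thickness of its tail determines how far imitation can go. Equation (7) is a counterpart of their threshold condition. Here values are redrawn and agents may return to old moves, so the threshold form itself has to be proved.

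Several of our tools are borrowed. Lemma 1 is the monotonicity argument of mechanism design (Myerson 1981), applied to runs. Equation (3) resembles the balance of selection and mutation in (Kingman 1978). Lemma 3 puts a price on each round, following the relaxation of Whittle (1988) and the potential functions of Guha, Munagala, and Shi (2010).

## Conclusion

In the infinite steady-state model with lifetime utility and accurate observation, the question of when to innovate has a complete answer. An optimal agent in an equilibrium population never does so, unless that population learns once per life and copying is identical to innovating. Under the dispersion condition of Theorem 5, the conclusion survives unreliable observation, and all equilibria are threshold rules.

We have not proved these statements for the tournament's game with 100 agents and 100 moves. Nor have we shown that finite populations, or populations that start from ignorance, converge to our steady states. The large gains in Examples 2 and 3 rest on very rare values, and should be expected only in populations large enough to find and retain them. Determining how large is a natural next problem.

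Two further questions remain open. Does Theorem 3 hold for more than two values? Does the bound of Theorem 6 hold for general values when agents may return to old moves?
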